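# COMPARISON-FREE METHODS FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS WITH DOUBLY LOGARITHMIC DEPENDENCE ON THE ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Full Newton-step interior-point methods for monotone Linear Complementarity Problems (LCP) calculate no step size, so they can be run as a fixed list of arithmetic operations with no comparisons. The length of the list grows like $\log(1/\varepsilon)$. We show that, in exact real arithmetic, the optimal dependence for comparison-free methods is $\log\log(1/\varepsilon)$. For every integer positive-semidefinite matrix of binary length $L$ we construct a list of $\mathrm{poly}(L)\log\log(1/\varepsilon)$ operations. It returns an $\varepsilon$-solution for every real vector $q$ in the unit cube that makes the LCP feasible. For normalized real positive-definite problems of order $n$ with a known condition bound $\chi$, an explicit method solves only $O(n^{3/2}\log(2n\chi))$ linear systems, whatever the accuracy. The general result rests on a theorem that removes the comparisons from any arithmetic program, in exchange for a small perturbation of the input and a short list of candidate outputs.

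## 1. INTRODUCTION

The Linear Complementarity Problem (LCP) with data $M\in R^{n\times n}$ and $q\in R^n$ asks for a pair $(x,s)$ satisfying

$$(P)\qquad s=Mx+q,\quad x^Ts=0,\quad (x,s)\ge0. \tag{1.1}$$

The problem is *monotone* if $M$ is positive semidefinite, though not necessarily symmetric. It is *feasible* if $s=Mx+q$ for some $(x,s)\ge0$. A feasible monotone LCP is solvable, and the class contains the optimality conditions of Linear Optimization (LO) and of convex quadratic optimization [3]. An *$\varepsilon$-solution* is a pair with

$$(x,s)>0,\qquad \|s-Mx-q\|\le\varepsilon,\qquad x^Ts\le\varepsilon. \tag{1.2}$$

Throughout, $0<\varepsilon\le1/4$, $\log$ has base two, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or spectral norm. Products and scalar functions of vectors are taken component-wise.

Lešaja, Drummer and Miletić [13], following Roos [19], analyzed an Interior-Point Method (IPM) for monotone LCP that takes only full Newton-steps. Its barrier parameters are prescribed, and the number of centering steps per iteration is bounded in advance. Given bounds on the data and on a solution, it can therefore be run without ever comparing two numbers. The price is that it takes short steps and converges only linearly. We ask how much of this price is really due to the absence of step-size calculations and other decisions.

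To make the question precise, define a *program* to be a finite list of instructions. Each instruction applies one of $+,-,\times,\div$ to inputs, to the constants $0$ and $1$, or to earlier results. The *length* is the number of instructions. We also call such a program *comparison-free*. A *program with comparisons* may in addition use the function $H$, where $H(t)=1$ for $t>0$ and $H(t)=0$ otherwise.

Fixed-schedule IPMs give comparison-free programs whose length is proportional to $\log(1/\varepsilon)$ [10, 13, 19]. Recent improvements in the dependence on other parameters retain this factor [8, 14]. With comparisons one can do better:

- The work can be made independent of $\varepsilon$ and of the vector data, as in Tardos [21], Frank and Tardos [4], Granot and Skorin-Kapov [6], and Vavasis and Ye [22].
- For LO, a predictor-corrector method with calculated step sizes has a doubly logarithmic dependence on $\varepsilon$ [15].
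- A strongly polynomial algorithm for LO has recently been announced [23]. We do not use it.

Without comparisons, doubly logarithmic bounds are known for the functions $\mathrm{sign}(t)$ and $|t|$. They go back to Zolotarev; see [2, 17]. For a fixed positive-definite $M$ they can be applied to a max-min formula for the piecewise linear solution map, but that formula may have exponential size. For a general monotone matrix the solution map need not even be continuous.

We prove the following results.

1. For every integer positive-semidefinite $M$ of binary length $L$, a comparison-free program of length $\mathrm{poly}(L)\log\log(1/\varepsilon)$ returns an $\varepsilon$-solution for all real $q$ with $\|q\|_\infty\le1$ for which (P) is feasible (Theorem 4.6). Neither strict feasibility nor strict complementarity is assumed.
2. For real positive-definite data normalized as in (2.1), with condition bound $\chi$, an explicit comparison-free method has length $O(n^{9/2}\log(2n\chi)+n^2\log\log(1/\varepsilon))$. The number of linear systems it solves does not depend on $\varepsilon$ (Theorem 3.5).
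3. Any program with comparisons, on inputs from the unit cube, can be simulated without comparisons on a short list of slightly perturbed inputs so that at least one simulation is $\varepsilon$-accurate. The cost is polynomial in the length of the program and linear in $\log\log(1/\varepsilon)$ (Theorem 4.3).
4. The order $\log\log(1/\varepsilon)$ is optimal, and without monotonicity comparisons may be indispensable (Theorem 4.8). The first fact follows directly from Newman's theorem [18].

Section 2 describes the explicit method and Section 3 analyzes it. Section 4 treats general monotone problems and lower bounds. Section 5 discusses limitations and open questions.

## 2. COMPARISON-FREE FULL NEWTON-STEP METHOD

In this section and the next, $M$ and $q$ are real inputs, and a positive integer $\chi$ is known such that

$$\|M\|\le1,\qquad \|q\|\le1,\qquad \xi^TM\xi\ge\|\xi\|^2/\chi\quad\text{for all }\xi\in R^n. \tag{2.1}$$

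Then (P) has a unique solution $(x^*,s^*)$. We encode it by $w^*=x^*-s^*$, so that $x^*=(w^*)^+$ and $s^*=(-w^*)^+$, where $t^+=\max\{t,0\}$. When $q$ is replaced by another vector $p$, we write $w^*(p)$.

A *scale* is a number $\delta=2^{-2^k}$ with an integer $k\ge0$. It is obtained from $1/2$ by $k$ squarings. Let $g(t)=2t/(1+t^2)$. We define $\mathrm{sg}_\delta(t)$ by applying $t:=2^{2^j}g(t)$ for $j=k,k-1,\dots,0$, and then applying $t:=g(t)$ another $k+1$ times. This is a form of the classical scaled Newton iteration for the sign function [17]. We also set

$$\mathrm{abs}_\delta(t)=t\,\mathrm{sg}_\delta(t),\qquad \mathrm{pos}_\delta(t)=\tfrac12\big(t+\mathrm{abs}_\delta(t)\big).$$

**Lemma 2.1** These three functions have programs of length $O(k+1)$ that never divide by zero. For all real $t$ we have $|\mathrm{sg}_\delta(t)|\le1$ and $\mathrm{abs}_\delta(t)\ge0$. Moreover,

(1) $|\mathrm{sg}_\delta(t)-\mathrm{sign}(t)|\le\delta^2$ if $\delta^2\le|t|\le\delta^{-2}$;

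(2) $0\le|t|-\mathrm{abs}_\delta(t)\le\delta$ and $0\le t^+-\mathrm{pos}_\delta(t)\le\delta/2$ if $|t|\le1/\delta$.

Proof: The function $g$ is odd, preserves signs and is bounded by $1$. For $B\ge1$ it maps $[1/B,B]$ into $[1/B,1]$, so $\sqrt B\,g$ maps this interval into $[1/\sqrt B,\sqrt B]$. The first stage therefore maps $[\delta^2,\delta^{-2}]$ into $[1/2,2]$.

On $[1/2,2]$ the quantity $(1-t)/(1+t)$ has absolute value at most $1/3$, and each application of $g$ squares it. At the end, $0\le1-t\le2\cdot3^{-2^{k+1}}\le\delta^2$. This proves (1). Statement (2) follows from (1) when $|t|\ge\delta^2$, and is immediate otherwise. Q.E.D.

In the method, $\delta$ is the largest scale not exceeding $\varepsilon/(50n\chi^2)$, and we drop it as a subscript. The other parameters are

$$\gamma=\frac1{1080\,n\chi^2},\qquad \theta=\frac1{6\lceil\sqrt{n+1}\rceil},\qquad J=\Big\lceil\frac1\theta\ln\frac{12n^2\chi}{\gamma^2}\Big\rceil. \tag{2.2}$$

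Only $\delta$ depends on $\varepsilon$. Each iteration consists of a *sign step* and a *refinement step*.

### Sign step

Given an approximation $w$ of $w^*$, we set $\Theta=\mathrm{diag}\big((e+\mathrm{sg}(w))/2\big)$ and solve

$$(M\Theta+I-\Theta)\,y=-q. \tag{2.3}$$

With exact signs this would be a semismooth Newton-step [7]. The error of $y$ is governed by the largest component of $w^*$ whose sign is not yet resolved.

### Refinement step

We estimate the error of $y$ by a number $\sigma$, remove the part of the solution that is already certain, and magnify what remains:

$$\begin{aligned}
r&=M\,\mathrm{pos}(y)-\mathrm{pos}(-y)+q, & \sigma&=3\chi\big(e^T\mathrm{abs}(r)+3n\delta\big),\\
b&=\mathrm{pos}(y-\sigma e),\quad c=\mathrm{pos}(-y-\sigma e), & p&=(q+Mb-c)/(3\sigma).
\end{aligned} \tag{2.4}$$

This is a form of iterative refinement [5]. The LCP with data $(M,p)$ is then solved to the modest accuracy $\gamma$ by full Newton-steps.

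For this we use the perturbed problems of [13], treating the infeasibility parameter $\nu$ as an additional variable in the manner of [10]. With $r^0=ne-Me-p$, the equations are

$$s=Mx+p+\nu r^0,\qquad \lambda=n+(r^0)^T(e-x). \tag{2.5}$$

They define a monotone LCP in $\bar x=(x,\nu)$ and $\bar s=(s,\lambda)$, whose matrix we denote by $\bar M$. The point $\bar x=e$, $\bar s=ne$ satisfies (2.5) and $\bar x\bar s=\mu e$ for $\mu=n$. Starting there, we repeat the following $J$ times: solve

$$\bar M\Delta\bar x-\Delta\bar s=0,\qquad \bar s\Delta\bar x+\bar x\Delta\bar s=\mu e-\bar x\bar s, \tag{2.6}$$

take the full step, and set $\mu:=(1-\theta)\mu$. We denote the final value of $x-(Mx+p)$ by $\mathrm{IPM}(p)$.

Figure 1 summarizes the method.

---

**Algorithm 2.1** Comparison-free full Newton-step method

**Input:** $M$ and $q$ satisfying (2.1); parameters $\delta,\theta,J$ as above.

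**begin**

&emsp;$w:=0$;

&emsp;**repeat** $n+1$ times

&emsp;&emsp;calculate $y$ from (2.3);

&emsp;&emsp;calculate $\sigma,b,c,p$ from (2.4);

&emsp;&emsp;$w:=b-c+3\sigma\,\mathrm{IPM}(p)$;

&emsp;**endrepeat**

&emsp;$x:=\mathrm{pos}(w)+\delta e$, $\ s:=\mathrm{pos}(-w)+\delta e$;

**end**

---

Figure 1: Comparison-free method for positive-definite LCP

## 3. ANALYSIS AND COMPLEXITY OF THE ALGORITHM

We show that every iteration resolves one more component of $w^*$, in decreasing order of magnitude. This is the measure of progress used in Tardos-type algorithms [6, 21]. Here, however, the Algorithm never determines which component has been resolved.

Let $\mathcal N(w)=Mw^+-(-w)^++q$, so that $\mathcal N(w^*)=0$.

**Lemma 3.1** If $\Theta$ is diagonal with entries in $[0,1]$, then $G_\Theta=M\Theta+I-\Theta$ is non-singular and $\|G_\Theta^{-1}\|\le3\chi$. Consequently $\|w^*\|\le3\chi$, and for all $w,p,p'$,

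$$\frac{\|w-w^*\|}{3\chi}\le\|\mathcal N(w)\|\le2\|w-w^*\|,\qquad \|w^*(p)-w^*(p')\|\le3\chi\|p-p'\|.$$

Proof: Let $h=G_\Theta v$, $\xi=\Theta v$ and $\zeta=v-\xi$. Then $h=M\xi+\zeta$ and $\xi^T\zeta\ge0$, so $\|\xi\|^2/\chi\le\xi^Th$. Hence $\|\xi\|\le\chi\|h\|$ and $\|\zeta\|\le(1+\chi)\|h\|$, which gives $\|v\|\le3\chi\|h\|$.

The difference quotients of $t^+$ lie in $[0,1]$. Thus $\mathcal N(w)-\mathcal N(w')=G_\Theta(w-w')$ for a suitable $\Theta$. The remaining statements follow from this identity and $\|G_\Theta\|\le2$. Q.E.D.

### Refinement step

The next lemma is the standard short-step analysis [10].

**Lemma 3.2** If $\|w^*(p)\|_\infty\le1$, then $\mathrm{IPM}(p)$ is well defined and $\|\mathrm{IPM}(p)-w^*(p)\|\le\gamma$.

Proof: We claim that $(\bar x,\bar s)>0$ and $\|\bar x\bar s-\mu e\|\le\mu/2$ hold before each step and at the end. They hold initially. When they hold, (2.6) is non-singular because $\bar M$ is positive semidefinite. The vectors $d_x=\sqrt{\bar s/\bar x}\,\Delta\bar x$ and $d_s=\sqrt{\bar x/\bar s}\,\Delta\bar s$ satisfy $d_x^Td_s\ge0$, so

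$$\|d_xd_s\|\le\tfrac12\|d_x+d_s\|^2=\tfrac12\big\|(\bar x\bar s)^{-1/2}(\mu e-\bar x\bar s)\big\|^2\le\mu/4.$$

At step size $\alpha\in[0,1]$ the products equal $(1-\alpha)\bar x\bar s+\alpha\mu e+\alpha^2d_xd_s>0$, so positivity is preserved. After the full step, their distance from $(1-\theta)\mu e$ is at most $\mu/4+\mu/6\le(1-\theta)\mu/2$. This proves the claim.

Let $(\hat x,\hat s)$ solve the LCP with data $(M,p)$. Then $0\le\hat x,\hat s\le e$ and $r^0=ne-\hat s-M(e-\hat x)$. At $(x,\nu)=(\hat x,0)$ we have

$$\lambda=n+(ne-\hat s)^T(e-\hat x)-(e-\hat x)^TM(e-\hat x)\ge0,$$

so this point solves the LCP (2.5). Comparing it with the last iterate gives

$$\|x-\hat x\|^2/\chi\le(x-\hat x)^TM(x-\hat x)\le\bar x^T\bar s\le3n\mu=3n^2(1-\theta)^J.$$

By (2.2), $\|\mathrm{IPM}(p)-w^*(p)\|\le2\|x-\hat x\|\le\gamma$. Q.E.D.

**Lemma 3.3** Let $y$ solve (2.3), and let $E=\|y-w^*\|$. Then the refinement step is well defined, and its result satisfies

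$$\|w-w^*\|\le\frac{E}{60\chi\sqrt n}+\frac\varepsilon{10}.$$

Proof: Lemma 3.1 gives $\|y\|\le3\chi$ and $E\le6\chi$. By Lemma 2.1, $\|r-\mathcal N(y)\|\le\sqrt n\,\delta$, and therefore $\|r\|\le2E+\sqrt n\,\delta\le1/\delta$. Applying both lemmas again, we obtain

$$E+3\chi n\delta\le\sigma\le6\chi\sqrt n\,E+12\chi n\delta. \tag{3.1}$$

In particular $|\pm y_i-\sigma|\le40n\chi^2\le1/\delta$. Hence $b$ and $c$ lie within $\sqrt n\,\delta/2$ of $\bar b=(y-\sigma e)^+$ and $\bar c=(-y-\sigma e)^+$, respectively.

Since $\sigma\ge E$, we have $0\le\bar b\le x^*$ and $0\le\bar c\le s^*$. Thus $(x^*-\bar b,\,s^*-\bar c)$ solves the LCP with vector $\bar q=q+M\bar b-\bar c$. It follows that

$$w^*(\bar q)=w^*-\bar b+\bar c,\qquad \|w^*(\bar q)\|_\infty\le E+\|y-\bar b+\bar c\|_\infty\le2\sigma.$$

As $\|3\sigma p-\bar q\|\le\sqrt n\,\delta$, Lemma 3.1 yields $\|w^*(3\sigma p)-w^*(\bar q)\|\le3\chi\sqrt n\,\delta\le\sigma$. By homogeneity $\|w^*(p)\|_\infty\le1$, so Lemma 3.2 applies. Adding the three errors gives

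$$\|w-w^*\|\le\sqrt n\,\delta+3\chi\sqrt n\,\delta+3\sigma\gamma\le\frac E{60\chi\sqrt n}+5\chi\sqrt n\,\delta,$$

where we used (3.1) and (2.2). The last term is at most $\varepsilon/10$. Q.E.D.

### Sign step

Let $m_1\ge\dots\ge m_n$ be the numbers $|w_i^*|$ in decreasing order, and let $m_{n+1}=0$.

**Lemma 3.4** Suppose that $k=0$, or that $1\le k\le n$ and $\|w-w^*\|\le m_k/2+\varepsilon$. Then the solution of (2.3) satisfies

$$\|y-w^*\|\le6\chi\sqrt n\,(m_{k+1}+5\varepsilon).$$

Proof: Let $\Theta^*=\mathrm{diag}(H(w^*))$. Since $G_{\Theta^*}w^*=-q$, we have

$$G_\Theta(y-w^*)=(M-I)(\Theta^*-\Theta)w^*.$$

By Lemma 3.1 it suffices to bound each component of $(\Theta^*-\Theta)w^*$ by $m_{k+1}+5\varepsilon$.

This is clear if $|w_i^*|\le\max\{m_{k+1},4\varepsilon\}$. Otherwise $k\ge1$ and $|w_i^*|\ge m_k$, so $|w_i-w_i^*|\le\frac34|w_i^*|$. Then $w_i$ has the sign of $w_i^*$, and $\varepsilon\le|w_i|\le6\chi$. By Lemma 2.1 the component is at most $3\chi\delta^2\le\varepsilon$ in absolute value. Q.E.D.

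Together, the two steps give the following theorem.

**Theorem 3.5** For all real $M,q$ satisfying (2.1), the Algorithm returns $(x,s)>0$ with $\|x-x^*\|\le\varepsilon$ and $\|s-s^*\|\le\varepsilon$. It solves $O(n^{3/2}\log(2n\chi))$ linear systems, and it is a comparison-free program of length

$$O\Big(n^{9/2}\log(2n\chi)+n^2\log\log\frac1\varepsilon\Big).$$

Proof: By Lemmas 3.3 and 3.4 and induction, after iteration $k$ we have

$$\|w-w^*\|\le m_k/10+3\varepsilon/5.$$

For $k=n+1$ this is $3\varepsilon/5$. The last line of the Algorithm produces positive vectors and adds an error of at most $\sqrt n\,\delta\le\varepsilon/50$.

Each iteration solves $J+1=O(\sqrt n\log(2n\chi))$ non-singular systems and evaluates $\mathrm{sg}$ at $O(n)$ points. Each system is solved in $O(n^3)$ operations by Gaussian elimination on its normal equations. Their matrix is symmetric positive definite, so no pivot search is needed. Q.E.D.

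In particular, the output is a $7\chi\varepsilon$-solution in the sense of (1.2).

## 4. GENERAL MONOTONE PROBLEMS

Section 3 used the Lipschitz continuity of the solution, which fails even for LO. For example, if $s_1=x_2+t$ and $s_2=1-x_1$, then the solution has $x_1=1$ for $t<0$ and $x_1=0$ for $t>0$. We therefore measure accuracy by (1.2) and proceed differently.

We start from an exact program with comparisons and replace each comparison by the function $\mathrm{sg}$. This fails when a tested quantity is extremely small but not zero, which can happen for real inputs. The key fact is that it cannot happen for every member of a short, fixed list of perturbed inputs.

### Perturbation step

The use of rapidly decreasing sequences as generic points comes from algebraic complexity theory; see the Witness Theorem in [1] and the sequences of Koiran [9]. We need a quantitative version that is uniform over real inputs.

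For a polynomial $f$, let $|f|_1$ be the sum of the absolute values of its coefficients. Let $d\ge1$, let $D\ge d+3$ be a power of two, and let $\tau_0\le4^{-D-1}$ be a scale. Define

$$m=D^{2d+4},\qquad Q=4(2D)^d,\qquad \tau_{j+1}=\tau_j^{\,Qm},\qquad \eta=\tau_{d+1}^{\,Q}, \tag{4.1}$$

and define $u^0,\dots,u^{d+1}\in R^d$ by

$$u_i^j=\tau_j^{\,2(2D)^{i-1}},\qquad i=1,\dots,d. \tag{4.2}$$

The numbers $\tau_j$, $\eta$ and $u^j_i$ are all scales.

**Lemma 4.1** For every $a\in R^d$ there is $j\in\{0,\dots,d+1\}$ such that no integer polynomial $h$ in $d$ variables with $\deg h\le D$ and $|h|_1\le4^D$ satisfies $\tau_j^Q\le|h(a)|\le\tau_j$.

Proof: Suppose that such a polynomial $h_j$ exists for every $j$. Consider the $m^{d+2}$ products $h^\alpha=\prod_jh_j^{\alpha_j}$ with $0\le\alpha_j<m$, and let $\Lambda=(d+2)mD$.

The sum of any subfamily of these products has degree less than $\Lambda$. It thus has at most $\Lambda^d$ coefficients, each of absolute value at most $m^{d+2}4^\Lambda\le8^\Lambda$. So there are at most $2^{4\Lambda^{d+1}}$ different sums. Since

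$$4\Lambda^{d+1}\le D^{2d+3}m^{d+1}<m^{d+2},$$

two different subfamilies have the same sum. This gives an identity

$$\sum_\alpha c_\alpha h^\alpha=0,\qquad c_\alpha\in\{-1,0,1\}\text{ not all zero}. \tag{4.3}$$

Let $y_j=|h_j(a)|$. Then $y_0<1/2$ and $0<y_{j+1}\le y_j^m$, and induction gives $y_j\le y_0\prod_{i<j}y_i^{m-1}$. Order the exponents $\alpha$ by the value of $\sum_j\alpha_jm^j$. If $\alpha$ precedes $\alpha'$ and $j$ is the largest index at which they differ, then

$$y^{\alpha'}/y^\alpha\le y_j\prod_{i<j}y_i^{-(m-1)}\le y_0<\tfrac12.$$

At the point $a$, the first non-zero term of (4.3) therefore exceeds all the others together in absolute value. This is a contradiction. Q.E.D.

**Lemma 4.2** Let $a\in[-1,1]^d$, and let $j$ be as in Lemma 4.1. Then $|f(a+u^j)|\ge\eta$ for every non-zero integer polynomial $f$ with $\deg f\le D$ and $|f|_1\le2^D$.

Proof: Write $f(a+u)=\sum_\alpha f_\alpha(a)u^\alpha$. The $f_\alpha$ are integer polynomials of degree at most $D$, and $\sum_\alpha|f_\alpha|_1\le4^D$. With $\tau=\tau_j$ we have $(u^j)^\alpha=\tau^{2\langle\alpha\rangle}$, where the numbers $\langle\alpha\rangle=\sum_i\alpha_i(2D)^{i-1}$ are distinct integers in $[0,Q/4)$.

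If $\alpha$ is the exponent of a monomial of highest degree in $f$, then $f_\alpha$ is a non-zero integer constant. We may therefore choose $\alpha$ with $|f_\alpha(a)|>\tau$ and with $\langle\alpha\rangle$ as small as possible. Its term exceeds $\beta=\tau^{2\langle\alpha\rangle+1}\ge\tau^{Q/2-1}$ in absolute value.

The later terms contribute at most $4^D\tau\beta\le\beta/4$. By Lemma 4.1, each earlier term is smaller than $\tau^Q$, so these contribute at most $(Q/4)\tau^Q\le\beta/4$. Hence $|f(a+u^j)|\ge\beta/2\ge\tau^Q\ge\eta$. Q.E.D.

### Removal of comparisons

**Theorem 4.3** Suppose that a program with comparisons, with $d$ inputs and length $T\ge d$, computes a map $F$ on a set $\Omega\subseteq R^d$ without dividing by zero. Then there are explicit vectors $u^0,\dots,u^{d+1}\in(0,\varepsilon]^d$ and a comparison-free program of length

$$O\Big(dT\log\log\frac1\varepsilon+d^3T^2\Big)$$

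with outputs $F_0(a),\dots,F_{d+1}(a)$ and the following properties. The program never divides by zero. If $a\in[-1,1]^d$ and all the points $a+u^j$ lie in $\Omega$, then

$$\|F_j(a)-F(a+u^j)\|_\infty\le\varepsilon\quad\text{for at least one }j.$$

Proof: Store every value as a numerator and a denominator, and use $H(v/v')=H(vv')$. This gives a division-free program with comparisons of length at most $4T$, whose denominators do not vanish on $\Omega$. Let $D=2^{4T}$, let $\tau_0$ be the largest scale not exceeding $\min\{\varepsilon,4^{-D-1}\}$, and use (4.1) and (4.2).

To obtain $F_j(a)$, run the division-free program on $a+u^j$, replacing every instruction $H(v)$ by

$$\tfrac12\big(1+\mathrm{sg}_{\eta^8}(2v-\eta)\big).$$

For each computed output pair $(\tilde v,\tilde v')$, return $\tilde v\tilde v'/(\tilde v'^2+\eta^8)$. No division by zero can occur. Since $\log\log(1/\eta)=O(\log\log(1/\varepsilon)+d^2T)$, Lemma 2.1 gives the stated length.

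Now fix $a$, take $j$ from Lemma 4.1, and consider the exact run on $a+u^j$. Regard the results of its comparisons as constants. By induction, its $t$-th result is the value at $a+u^j$ of an integer polynomial $f$ with $\deg f\le2^t$ and $|f|_1\le2^{2^t}$. That result is also at most $2^{2^t}$ in absolute value. By Lemma 4.2, every result $v$ of the exact run satisfies

$$v=0\qquad\text{or}\qquad\eta\le|v|\le2^D. \tag{4.4}$$

We claim that the first $t$ results of the simulated run have errors at most $2^{(D+2)t}\eta^{16}$. By (4.1), this bound is at most $\eta^{15}$ for $t\le4T$. An arithmetic instruction multiplies the error bound by at most $2^{D+2}$.

Consider next a comparison with exact argument $v$ and computed argument $\tilde v$. By (4.4), the number $2\tilde v-\eta$ is at least $\eta/2$ if $v>0$, and at most $-\eta/2$ otherwise. Its absolute value is at most $2^{D+2}$. By Lemma 2.1 the new error is at most $\eta^{16}$, which proves the claim.

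Finally, an exact output pair has $|v'|\ge\eta$ and $|v|,|v'|\le1/\eta$. Therefore

$$\left|\frac{\tilde v\tilde v'}{\tilde v'^2+\eta^8}-\frac v{v'}\right|=\frac{|\tilde v'(\tilde vv'-v\tilde v')-v\eta^8|}{|v'|(\tilde v'^2+\eta^8)}\le\frac{5\eta^6}{\eta^3/4}\le\varepsilon.$$

Q.E.D.

### Averaging step

We cannot select the accurate candidate, because that would be a comparison. Monotonicity allows us to average the candidates instead.

**Lemma 4.4** Let $M$ be positive semidefinite, let $\rho\ge\max\{1,\|M\|\}$, and let $\delta\le1/(2\rho)$ be a scale. Suppose that one of $K$ given pairs $(x^j,s^j)$ lies within $\delta$, in the maximum norm, of a pair $(\hat x,\hat s)\ge0$ with

$$\|(\hat x,\hat s)\|\le\rho,\qquad\|\hat s-M\hat x-q\|\le\rho\delta,\qquad\hat x^T\hat s\le\rho\delta. \tag{4.5}$$

Then a comparison-free program of length $O(Kn^2+Kn\log\log(1/\delta))$ computes a $90Kn^2\rho^2\delta$-solution from $M$, $q$ and these pairs.

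Proof: Replace every component $t$ of every pair by $\mathrm{abs}_\delta(t)+\delta$. All pairs are now positive, and the good pair is within $2\delta$ of $(\hat x,\hat s)$. Set

$$r^j=s^j-Mx^j-q,\qquad \phi_j=\|r^j\|^2+\big((x^j)^Ts^j\big)^2+\delta^2\|x^j\|^2,\qquad \pi_j=\frac{\phi_j^{-1}}{\sum_i\phi_i^{-1}},$$

and return $(x,s)=\sum_j\pi_j(x^j,s^j)>0$.

The good pair has $\|r^j\|\le5\sqrt n\rho\delta$, $(x^j)^Ts^j\le7n\rho\delta$ and $\|x^j\|\le2\sqrt n\rho$. Hence

$$\Phi^2:=\sum_j\pi_j\phi_j\le K\min_j\phi_j\le81Kn^2\rho^2\delta^2.$$

The residual $r=\sum_j\pi_jr^j$ of $(x,s)$ has norm at most $\Phi$. Since $s^j-s=M(x^j-x)+r^j-r$, monotonicity and the Cauchy–Schwarz inequality give

$$\begin{aligned}
x^Ts&=\sum_j\pi_j(x^j)^Ts^j-\sum_j\pi_j(x^j-x)^T(s^j-s)\\
&\le\Phi-\sum_j\pi_j(x^j-x)^Tr^j\\
&\le\Phi+\Big(\sum_j\pi_j\|x^j\|^2\Big)^{1/2}\Phi\ \le\ \Phi+\Phi^2/\delta.
\end{aligned}$$

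The last quantity is at most $90Kn^2\rho^2\delta$. Q.E.D.

### Complexity

For an integer matrix $M$, let $L=n^2+\sum_{i,j}\lceil\log(1+|M_{ij}|)\rceil$. Every minor of $(I,-M)$ is at most $2^L$ in absolute value. The next lemma applies the rounding technique of Frank and Tardos [4]. We repeat their argument because our $q$ is real.

**Lemma 4.5** For every integer positive-semidefinite $M$ there is a program with comparisons, of length polynomial in $L$, that solves (P) exactly for every real $q$ for which (P) is feasible. The solution satisfies $\|(x,s)\|\le n^22^L\|q\|_\infty$.

Proof: Let $N=n2^L$ and $C=2^{n^2}(4N)^n$. Given a rational vector $\alpha\in R^n$, the algorithm of [12] finds in polynomial time an integer $1\le k\le C$ and an integer vector $v$ with $\|k\alpha-v\|_\infty\le1/(4N)$.

For a real vector $y\ne0$, let $y'=y/\|y\|_\infty$. Find by bisection a dyadic $\alpha$ with $\|\alpha-y'\|_\infty\le1/(4NC)$, and apply that algorithm. Then $y''=ky'-v$ satisfies $\|y''\|_\infty\le1/(2N)$. It vanishes wherever $y'_i\in\{0,\pm1\}$, so its support is smaller than that of $y$. For an integer vector $h$ with $\|h\|_1\le N$, the sign of $h^Ty$ is the sign of $h^Tv$ if this is non-zero, and the sign of $h^Ty''$ otherwise.

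Start from $y=q$ and repeat this $n$ times with $y:=y''$, taking $v=0$ once $y=0$. We obtain vectors $v^1,\dots,v^n$ with $\|v^j\|_\infty\le C$. The integer vector $\bar q=\sum_j(3NC)^{n-j}v^j$ has polynomial length, and $h^T\bar q$ has the sign of $h^Tq$ for all $h$ as above.

By Cramer's rule, $B^{-1}q$ and $B^{-1}\bar q$ have the same sign pattern for every basis matrix $B$ of $(I,-M)$. Hence the LCP with vector $\bar q$ is feasible. It is solved in polynomial time by convex quadratic optimization [11]. Again in polynomial time, we pass to a basic feasible solution whose support is contained in that of the solution found. If $B$ is its basis, then $B^{-1}q$, completed by zeros, solves (P) and satisfies the stated bound.

The discrete parts of this procedure are polynomial-time computations on polynomially many bits. They are performed by Boolean circuits of polynomial size, and a NAND gate is the arithmetic expression $1-tt'$. The remaining parts need polynomially many arithmetic operations and comparisons. When $y=0$, the divisor $\|y\|_\infty$ is replaced by $1$. Q.E.D.

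We can now prove the main result.

**Theorem 4.6** For every integer positive-semidefinite matrix $M$ there is a comparison-free program of length

$$L^{O(1)}\log\log\frac1\varepsilon$$

that never divides by zero and returns an $\varepsilon$-solution of (P) for every real $q$ with $\|q\|_\infty\le1$ for which (P) is feasible.

Proof: Let $\rho=2n^22^L$ and $K=n+2$, and let $\delta$ be the largest scale with $90Kn^2\rho^2\delta\le\varepsilon$. Apply Theorem 4.3, with accuracy $\delta$, to the program of Lemma 4.5. Since $u^j>0$, every vector $q+u^j$ gives a feasible problem. Its exact solution $F(q+u^j)$ satisfies (4.5), so Lemma 4.4 yields an $\varepsilon$-solution. Finally, $\log\log(1/\delta)=O(\log\log(1/\varepsilon)+\log L)$. Q.E.D.

The same argument applies when the matrix is also a real input.

**Corollary 4.7** Consider the monotone problems (P) whose data are real numbers in $[-1,1]$ and which have a solution with $\|x^*\|_\infty\le1$. Let $T\ge n^2+n$.

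(1) Suppose that a program with comparisons of length $T$ solves every real positive-definite LCP of order $n$. Then a comparison-free program of length $O(n^2T\log\log(1/\varepsilon)+n^6T^2)$ returns an $\varepsilon$-solution of all these problems. One can always take $T=O(n^32^n)$.

(2) Suppose that a program with comparisons of length $T$ solves every solvable real LO problem with $n+1$ non-negative variables and $2n+1$ inequalities. Then the same conclusion holds for those problems in which $M$ is skew-symmetric.

Proof: In both cases we verify (4.5) with $\rho=O(n^2)$, and choose $\delta$ as in the preceding proof with $K=n^2+n+2$.

(1) Apply Theorem 4.3, with accuracy $\delta/(4n)$, to the input $(M+\delta I,q)/2$, and double the $s$-part of each candidate. One candidate is then within $\delta$ of the solution $(\hat x,\hat s)$ of a positive-definite LCP with data $(M+\delta I+U,\,q+u)$, where $\|U\|,\|u\|\le\delta/2$. We have

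$$0\ge(\hat x-x^*)^T(\hat s-s^*)\ge\tfrac\delta2\|\hat x-x^*\|^2-2\delta\sqrt n\,\|\hat x-x^*\|.$$

Thus $\|\hat x\|\le5\sqrt n$, and (4.5) follows. Enumerating the complementary bases gives $T=O(n^32^n)$.

(2) Let $F$ map the data $(\hat M,\hat q)$ to $(\hat x,\ \hat M\hat x+\hat q+\hat\nu e)$, where $(\hat x,\hat\nu)$ is the computed solution of

$$\min\{\nu:\ 0\le x\le e,\ \ \nu\ge0,\ \ \hat Mx+\hat q+\nu e\ge0,\ \ \hat q^Tx\le\nu\}.$$

This problem is always solvable. Apply Theorem 4.3 with accuracy $\delta$, so that the entries of $(\hat M,\hat q)$ are within $\delta$ of those of $(M,q)$. Since $q^Tx^*=0$, the point $x^*$ shows that $\hat\nu\le(n+1)\delta$. Together with $\hat x^TM\hat x=0$, this gives (4.5). Q.E.D.

A deterministic polynomial-time algorithm in the real-number model, with rational constants, unrolls into programs with comparisons of polynomial length [1]. Any such algorithm for LO therefore gives length $\mathrm{poly}(n)\log\log(1/\varepsilon)$ in part (2).

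### Lower bounds

Newton-steps alone cannot give these bounds. For $M=I$, $q=0$ and $x^0=s^0=e$, a full Newton-step with any target $\mu\ge0$ produces $(x^2+\mu e)/(2x)\ge x/2$. Hence at least $\frac12\log(n/\varepsilon)$ steps are needed. This is the linear convergence on degenerate problems studied in [16].

The next theorem applies to all comparison-free methods. Its second part is a topological obstruction of the kind considered by Smale [20].

**Theorem 4.8**

(1) A comparison-free program that returns an $\varepsilon$-solution for $M=I$ and all $\|q\|\le1$ has length at least $2\log\log(1/\varepsilon)-O(1)$.

(2) Let $M=\begin{pmatrix}1&2\\2&1\end{pmatrix}$, and let $\varepsilon$ be small enough. Then no comparison-free program returns an $\varepsilon$-solution for all $q=-(t,1-t)$ with $t\in[0,1]$, although all these problems are solvable.

Proof: (1) Let the length be $\ell\ge2$, and take $q=(t,0,\dots,0)$. By (1.2), $x_1+s_1$ differs from $|t|$ by at most $3\sqrt\varepsilon$ on $[-1,1]$. It is a rational function of $t$ of degree at most $k=2^{\ell+1}$. Newman [18] proved that, for $k>4$, the uniform error of such a function is at least $\frac12\exp(-9\sqrt k)$. The bound follows.

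(2) The solutions are

- $x=(0,1-t)$ for $t\le2/3$;
- $x=(2/3-t,\ t-1/3)$ for $1/3\le t\le2/3$;
- $x=(t,0)$ for $t\ge1/3$.

Along them $t=\psi(x_1-x_2)$, where $\psi$ is the piecewise linear function through the points $(-1,0)$, $(-1/3,2/3)$, $(1/3,1/3)$ and $(1,1)$.

The $\varepsilon$-solutions are bounded, because $x^TMx\ge\|x\|^2$ for $x\ge0$. By compactness, the corresponding points $(t,x_1-x_2)$ approach the graph of $\psi$ uniformly as $\varepsilon\to0$.

The output of a comparison-free program is continuous in $t$. So $x_1-x_2$ would take the value $-1/3$ at some $t_1$ and the value $1/3$ at some $t_2>t_1$. But $t_1$ is close to $2/3$ and $t_2$ is close to $1/3$, a contradiction. Q.E.D.

## 5. CONCLUDING REMARKS

The linear convergence of full Newton-step IPMs is not forced by the absence of step-size calculations. For monotone LCP with an integer matrix, and for real positive-definite LCP with a known condition bound, a fixed list of arithmetic operations attains the optimal order $\log\log(1/\varepsilon)$ with polynomial overhead.

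These results count exact arithmetic operations and do not bound bit complexity. Algorithm 2.1 improves on the usual short-step bound only when $\log(1/\varepsilon)$ exceeds a quantity of order $n\log(2n\chi)$, and we have not tested it numerically. The programs of Section 4 involve large polynomial factors and extremely small constants, so their interest is theoretical. For arbitrary real monotone matrices, the unconditional bound of Corollary 4.7 is exponential in $n$.

Open questions include the optimal coefficient of $\log\log(1/\varepsilon)$ in Theorem 3.5, a direct version of Algorithm 2.1 for all monotone matrices, and comparison-free methods of the same order for LCPs over symmetric cones.
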